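# How Many Representations Does No Free Lunch Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radcliffe and Surry showed that all non-repeating search algorithms behave identically over any ensemble of representations that is closed under permutation. For faithful representations of $n$ points, such an ensemble has $n!$ members. This paper gives a sharp quantitative form of their theorem. An explicit ensemble of at most $(C/\varepsilon^2)^n$ representations is constructed on which the entire search sequence of every non-repeating algorithm matches that of random enumeration, with relative error $\varepsilon$ at every level of solution quality. The size is optimal apart from the constant. If objective values are distinct, any ensemble with fewer than $(c\min\{n,\varepsilon^{-2}\})^n$ members allows some algorithm to save a fraction $\varepsilon$ of the expected time to the optimum. For searches of $t$ steps and $\varepsilon\ge1/n$, the logarithm of the least size is $\Theta(t\log(1/\varepsilon)+\log n)$.

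## 1 Overview

A search algorithm sees a problem only through a representation. Radcliffe & Surry (1995) proved that if the objective function is fixed and the representation ranges over a set closed under permutation, all non-repeating algorithms generate the same collection of search sequences. The No Free Lunch Theorem (Wolpert & Macready, 1997) follows. Closure is also necessary for exact equality on all performance measures (Schumacher *et al.*, 2001), and there is a corresponding condition for weighted ensembles (Streeter, 2003; Igel & Toussaint, 2004). As Marshall & Hinton (2009) observe, these converses do not say *how much* algorithms can differ once closure fails.

Several limitations are known without closure (see McDermott, 2019, for a survey). The focused theorems of Whitley & Rowe (2008) and Joyce & Herrmann (2018), and the "almost" theorem of Droste *et al.* (2002), fit a set of functions to given algorithms. Griffiths & Orponen (2005) use block designs to equalise maximisation performance in searches of bounded length. Families of $t$-wise uniform permutations (Kuperberg *et al.*, 2017) and their approximate versions (Kaplan *et al.*, 2009) serve for all algorithms and objectives for $t$ steps. However, they need on the order of $n(n-1)\cdots(n-t+1)$ members at least, which is again $n!$ for a complete search.

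This paper determines how many representations are needed. An approximate notion of isomorphism is defined for whole search sequences. Let $K(n,t,\varepsilon)$ be the least size of an ensemble on which every non-repeating algorithm is $\varepsilon$-isomorphic to random enumeration for $t$ steps. The main result is

$$K(n,n,\varepsilon)^{1/n}=\Theta\big(\min\{n,\varepsilon^{-2}\}\big)\qquad(0\le\varepsilon\le\tfrac12).\tag{1}$$

Radcliffe and Surry's theorem is the upper bound at $\varepsilon=0$. For fixed $\varepsilon>0$, their limitation survives on a fraction $n^{-(1-o(1))n}$ of their ensemble. In the other direction, the known converse becomes a guaranteed saving in optimisation time, of the best possible order.

Section 3 proves the upper bound and section 4 the lower bound. Section 5 treats limited budgets.

The proofs use several familiar devices: revealing values only when they are requested (Culberson, 1998), quantile coupling, the halving argument (Littlestone, 1988) and the comparison of entropy with guessing order (Wyner, 1972). Small decks and entropy bounds also appear in the work of Menuhin & Naor (2025), on the different problem of shuffling with little memory.

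## 2 Terminology

### 2.1 Representations and Ranks

Let $f:\mathcal S\to\mathbb R$ be an objective function to be maximised, and let $g:\mathcal C\to\mathcal S$ be a surjective growth function. Identify $\mathcal C$ with $[n]=\{1,\dots,n\}$ so that $F=f\circ g$ is non-increasing. Each permutation $\pi$ of $[n]$ gives a representation $g\circ\pi$, under which the point $x$ has *rank* $\pi(x)$ and value $F(\pi(x))$. Rank 1 is the optimum.

An *ensemble* is a probability distribution on these permutations, and its *size* is the size of its support. Logarithms are natural unless marked. The constants $c,C>0$, and those implied by $\Theta$, are absolute.

### 2.2 Search Algorithms

An algorithm chooses each new point using the ranks already seen and a random seed. It does not revisit points. It may know the ensemble, and its computation is unrestricted.

If $F$ is injective, ranks and values carry the same information, and the $g\circ\pi$ are exactly the faithful representations. Our lower bounds on size concern this case. Otherwise ranks carry more information than values, so our limitations on algorithms hold for every $f$ and $g$.

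*Random enumeration* visits the points in uniformly random order. On any ensemble, it sees a uniformly random ordering of the ranks.

### 2.3 Sequences

Write $Y_1,Y_2,\dots$ for the ranks seen by an algorithm. Define

$$X_k(s)=\#\{j\le s:Y_j\le k\},\qquad T_k=\min\{j:Y_j\le k\}.$$

Primed symbols refer to random enumeration. The number of *disagreements* at threshold $k$ is

$$N_k(s)=\#\{j\le s:\text{exactly one of }Y_j,Y'_j\text{ is at most }k\}.$$

A *stopping rule* decides after each step, from the two sequences so far, whether to stop. It always takes at least one step.

## 3 No Free Lunch Theorems for Small Ensembles

Exact isomorphism pairs each run of one algorithm with an identical run of another. We allow paired runs to disagree, but only rarely compared with the rate at which points of the relevant quality are found.

**Definition (Approximate isomorphism).** An algorithm is *$\varepsilon$-isomorphic to random enumeration for $t$ steps* if $(Y_j)_{j\le t}$ and $(Y'_j)_{j\le t}$ can be coupled so that

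$$\mathbb E\,N_k(\tau)\le\varepsilon\,\mathbb E\,X'_k(\tau)\tag{2}$$

for every $k\in[n]$ and every stopping rule $\tau\le t$. An ensemble is *$\varepsilon$-fair for $t$ steps* if this holds for every algorithm. The least size of such an ensemble is $K(n,t,\varepsilon)$. ■

For $\varepsilon=0$ the two sequences coincide, which is Radcliffe and Surry's conclusion. Since (2) is preserved under mixtures, it suffices to verify it for deterministic algorithms.

### 3.1 The Ensemble

Fix a positive integer $d$. Let $L$ be the largest non-negative integer with $2^{11L}d\le n$, taking $L=0$ if there is none. For $0\le i\le L$ put

$$n_i=\lceil n/8^i\rceil,\qquad b_i=2^{11(L-i)},\qquad d_i=2^{8i}d,$$

and put $n_{L+1}=0$. A rank $r$ has *level* $i$ if $n_{i+1}<r\le n_i$.

**Definition (Layered ensemble).** The ensemble $\Pi_d$ is uniform on the permutations $\pi$ such that

$$\pi(x)\equiv x\pmod{b_i}\quad\text{whenever }\pi(x)\text{ has level }i.$$

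■

Thus a point shares its last few binary digits with its rank, and the better the rank, the fewer digits are shared. When $L=0$, every permutation is allowed.

A *deck* of level $i$ is a set of cards bearing the numbers in one residue class of $[n_i]$ modulo $b_i$. It has at most $2^{11}d_i$ cards and, if $L\ge1$, at least $d_i$. Level $L$ has a single deck, the *top deck*.

Shuffle all the decks independently. To evaluate $x$, draw a card from the level 0 deck of its residue class. In general, a card drawn at level $i$ is returned as the rank if it exceeds $n_{i+1}$. Otherwise a card is drawn from the level $i+1$ deck of the class of $x$. Cards are never replaced.

**Lemma (Dealing).** *For every algorithm, this procedure gives the same distribution of runs as $\Pi_d$. Moreover, $|\Pi_d|\le(2^{14}d)^n$.*

*Proof.* Fix a deterministic algorithm. Since $b_{i+1}$ divides $b_i$, each draw from a deck of level $i+1$ is caused by a different level $i$ card whose number belongs to that deck. Hence no deck runs out prematurely, and a complete run defines a member of $\Pi_d$.

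Conversely, take $\pi\in\Pi_d$. It determines the order of visits. The points that draw from a deck $B$ of level $i$ are those in its class with rank at most $n_i$. There are exactly $|B|$ of them, because all larger ranks are congruent to their points modulo $b_i$. So $\pi$ prescribes the positions in $B$ of the cards exceeding $n_{i+1}$, and the other cards may fill the remaining positions in any order. The number of shuffles giving $\pi$ is therefore independent of $\pi$. This proves the first claim, and also gives

$$|\Pi_d|=\prod_i\prod_{B\text{ of level }i}\frac{|B|!}{|B\cap[n_{i+1}]|!}\le\prod_i(2^{11}d_i)^{n_i-n_{i+1}}=(2^{11}d)^n\,2^{8(n_1+\dots+n_L)}.$$

Finally, $n_i\le2n/8^i$, so $n_1+\dots+n_L\le2n/7$. □

### 3.2 Isomorphism

An algorithm can gain by counting cards. The next lemma bounds what counting reveals about one deck.

**Lemma (One deck).** *A shuffled deck has $D$ cards, some of them marked. Let $p_l$ be the marked proportion of the cards left after $l<D$ draws. Put $M_l=p_l-p_0$ and $M_D=0$. For every stopping time $\sigma\le D$,*

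$$\mathbb E\big[(D-\sigma)^{3/2}M_\sigma^2\big]\le\frac{\mathbb E\sigma}{\sqrt D},\qquad \mathbb E\sum_{l<\sigma}|M_l|\le\frac{2\,\mathbb E\sigma}{\sqrt D}.\tag{3}$$

*Proof.* Write $U=D-l$ and $\Phi_l=U^{3/2}M_l^2$. For $U\ge2$, the increment $M_{l+1}-M_l$ has conditional mean zero and variance at most $1/(4(U-1)^2)$. Hence

$$\mathbb E[\Phi_{l+1}\mid\text{past}]\le\Phi_l-\sqrt U\,M_l^2+\frac1{2\sqrt U}.$$

This also holds for $U=1$. The numbers $(D-l)^{-1/2}$ increase with $l$ and have sum at most $2\sqrt D$, so the first $\sigma$ of them have sum at most $2\sigma/\sqrt D$. Thus

$$\mathbb E\Phi_\sigma+\mathbb E\sum_{l<\sigma}\sqrt{D-l}\,M_l^2\le\frac{\mathbb E\sigma}{\sqrt D}.$$

The first inequality follows at once. The second follows using $2|M_l|\le\sqrt U M_l^2+1/\sqrt U$. □

Let $\mathcal F_j$ record the cards drawn in the first $j$ steps, together with any auxiliary random numbers used by then. These numbers are independent of the decks. Put

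$$a_j(k)=\mathbb P(Y_{j+1}\le k\mid\mathcal F_j),\qquad \bar a_j(k)=\frac{k-X_k(j)}{n-j}.$$

These are the chances of obtaining a rank at most $k$ at the point the algorithm chooses, and at a random unvisited point.

**Lemma (The choice of point matters little).** *Let $\sqrt d\ge128$ and $\eta=320/\sqrt d$. For every deterministic algorithm, every $k$ and every $(\mathcal F_j)$-stopping time $\tau\le n$,*

$$\mathbb E\sum_{j<\tau}|a_j(k)-\bar a_j(k)|\le\eta\,\mathbb E\sum_{j<\tau}a_j(k)=\eta\,\mathbb E X_k(\tau).\tag{4}$$

*Proof.* If $L=0$ the left side vanishes. Assume $L\ge1$ and write $m=n_L$.

*Thresholds $k\ge m$.* Choose $h<L$ with $n_{h+1}\le k\le n_h$. For $i\le h$, put $k_i=\max\{k,n_{i+1}\}$, and mark the level $i$ cards that are at most $k_i$. Let

$$q_i=k_i/n_i,\qquad w_i=q_{i+1}\cdots q_h=k/k_i.$$

Then $q_0\cdots q_h=k/n$ and $w_i\le8^{i+1}k/n$, so

$$\sum_{i\le h}\frac{w_i}{\sqrt{d_i}}\le\frac{16}{\sqrt d}\cdot\frac kn.\tag{5}$$

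A deck of level $i$ has size within one of $n_i/b_i$, and its number of marked cards is within one of $k_i/b_i$. Its initial marked proportion is therefore within $2/d_i$ of $q_i$.

At time $j$, let $U_B$ be the number of cards left in deck $B$, let $p_B$ be their marked proportion, and let $M_B$ be the change in that proportion since the start. An empty deck is assigned its initial proportion. Let $\sigma_B$ count the draws from $B$ by time $\tau$. Once the other decks and the auxiliary numbers are fixed, $\sigma_B$ is a stopping time for $B$, so (3) applies. Within each level, $\sum_B\sigma_B\le\tau$.

We compare both $a_j(k)$ and $\bar a_j(k)$ with $k/n$. If $B_0,\dots,B_h$ are the decks of the next point, then $a_j(k)=\prod_{i\le h}p_{B_i}$. Telescoping gives

$$a_j(k)-\frac kn=\sum_{i\le h}w_i(p_{B_i}-q_i)\prod_{l<i}p_{B_l}.$$

The last product is the conditional probability of a draw from $B_i$. By the second part of (3), and then (5),

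$$\mathbb E\sum_{j<\tau}\Big|a_j(k)-\frac kn\Big|\le\sum_iw_i\Big(\frac2{d_i}+\frac2{\sqrt{d_i}}\Big)\mathbb E\tau\le\frac{64}{\sqrt d}\cdot\frac kn\,\mathbb E\tau.\tag{6}$$

For $\bar a_j(k)$, write $u=n-j$. Level 0 has $u$ cards left. For $i<h$, the number of marked cards left at level $i$ equals the number of cards left at level $i+1$. At level $h$ it equals $k-X_k(j)$. In particular, each of these levels has at most $u$ cards left. Telescoping again,

$$k-X_k(j)-\frac{ku}n=\sum_{i\le h}w_i\sum_{B\text{ of level }i}U_B(p_B-q_i),$$

and so

$$\Big|\bar a_j(k)-\frac kn\Big|\le\sum_{i\le h}w_i\Big(\frac2{d_i}+\frac1u\sum_{B\text{ of level }i}U_B|M_B|\Big).\tag{7}$$

Within level $i$, Cauchy–Schwarz gives $\sum_B\sqrt{U_B}\le\sqrt{b_iu}\le\sqrt{nu/d_i}$. Apply the inequality $2U|M|\le\theta U^{3/2}M^2+\sqrt U/\theta$ with $\theta=(u/n)^{1/4}$. This yields

$$\frac1u\sum_BU_B|M_B|\le\frac{1}{2n^{1/4}u^{3/4}}\sum_BU_B^{3/2}M_B^2+\frac{(n/u)^{3/4}}{2\sqrt{d_i}}.\tag{8}$$

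The first part of (3), applied at time $\min\{j,\tau\}$, gives

$$\mathbb E\Big[\mathbf 1_{j<\tau}\sum_BU_B^{3/2}M_B^2\Big]\le\frac{\mathbb E\tau}{\sqrt{d_i}}.$$

Also $\sum_{u=1}^nu^{-3/4}\le4n^{1/4}$. Since $(n/u)^{3/4}$ increases with $j$, it follows that $\sum_{j<\tau}(n/u)^{3/4}\le4\tau$. So each term on the right of (8), summed over $j<\tau$, has expectation at most $2\mathbb E\tau/\sqrt{d_i}$. By (7) and (5),

$$\mathbb E\sum_{j<\tau}\Big|\bar a_j(k)-\frac kn\Big|\le\frac{96}{\sqrt d}\cdot\frac kn\,\mathbb E\tau.\tag{9}$$

Since $\sqrt d\ge128$, (6) implies $(k/n)\mathbb E\tau\le2\,\mathbb E\sum_{j<\tau}a_j(k)$. Adding (6) and (9) proves (4).

*Thresholds $k<m$.* Let $E$ be the event that the bottom card of the top deck is at most $k$. While that deck is non-empty, $\mathbb P(E\mid\mathcal F_j)$ is the proportion of its remaining cards that are at most $k$. Once it is empty, $a_j(m)=\bar a_j(m)=0$. In either case,

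$$a_j(k)=\mathbb P(E\mid\mathcal F_j)\,a_j(m),\qquad\bar a_j(k)=\mathbb P(E\mid\mathcal F_j)\,\bar a_j(m).$$

The argument for threshold $m$ used only the randomness of decks below level $L$. It remains valid, with the same $a_j(m)$ and $\bar a_j(m)$, when the order of the top deck is fixed. Therefore

$$\begin{aligned}\mathbb E\sum_{j<\tau}|a_j(k)-\bar a_j(k)|&=\mathbb E\Big[\mathbf 1_E\sum_{j<\tau}|a_j(m)-\bar a_j(m)|\Big]\\&\le\eta\,\mathbb E\Big[\mathbf 1_E\sum_{j<\tau}a_j(m)\Big]=\eta\,\mathbb E\sum_{j<\tau}a_j(k).\qquad\square\end{aligned}$$

**Theorem (Isomorphism over a small ensemble).** *Let $0<\varepsilon\le\frac12$ and $d=\lceil(640/\varepsilon)^2\rceil$. Then $\Pi_d$ is $\varepsilon$-fair for $n$ steps, and has at most $\min\{n!,(2^{33}/\varepsilon^2)^n\}$ members.*

*Proof.* The size bound follows from the dealing lemma.

Fix a deterministic algorithm. After seeing $Y_{j+1}=r$, use a fresh auxiliary number to choose $V$ uniformly in $(a_j(r-1),a_j(r)]$, where $a_j(0)=0$. Given $\mathcal F_j$, the variable $V$ is uniform on $(0,1]$. Let $Y'_{j+1}$ be the $\lceil(n-j)V\rceil$th smallest rank not yet used by $Y'$. Then $Y'$ is a uniformly random ordering. For every $k$,

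$$Y_{j+1}\le k\iff V\le a_j(k),\qquad Y'_{j+1}\le k\iff V\le\frac{k-X'_k(j)}{n-j}.$$

Fix $k$, and put $\Delta_j=X'_k(j)-X_k(j)$ and $e_j=a_j(k)-\bar a_j(k)$. The two cut-offs for $V$ differ by $e_j+\Delta_j/(n-j)$. So the conditional probability of a disagreement is at most $|e_j|+|\Delta_j|/(n-j)$.

The integer $\Delta_j$ changes by at most one in a step, with conditional mean $-e_j-\Delta_j/(n-j)$. If $\Delta_j\neq0$, the expected increase of $|\Delta_j|$ is therefore at most $|e_j|-|\Delta_j|/(n-j)$. If $\Delta_j=0$, it is exactly $|e_j|$. Hence

$$N_k(j)+|\Delta_j|-2\sum_{l<j}|e_l|$$

is a supermartingale starting at zero. By (4), and since $2\eta\le\varepsilon$,

$$\mathbb E N_k(\tau)+\mathbb E|\Delta_\tau|\le\varepsilon\,\mathbb E X_k(\tau)\le\varepsilon\,\mathbb E X'_k(\tau)+\varepsilon\,\mathbb E|\Delta_\tau|.$$

This gives (2). □

### 3.3 Performance

**Theorem (Isomorphic algorithms perform almost equally).** *Let an ensemble be $\varepsilon$-fair for $t$ steps, and let $s\le t$. Suppose $F\ge0$, with mean $\bar F$. Every algorithm compares with random enumeration as follows.*

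1. *For each $k$, both $\mathbb P(T_k\le s)$ and $\mathbb E X_k(s)$ are within a factor $1\pm\varepsilon$ of their values for random enumeration. So are the expected best value and the expected mean value over $s$ steps, and also $\mathbb E T_1$ if $t=n$.*
2. *If a performance measure on value sequences satisfies $|\mu(v)-\mu(v')|\le\frac1s\sum_{j\le s}|v_j-v'_j|$, its two expectations differ by at most $\varepsilon\bar F$.*
3. *If a measure of the first $s$ steps takes values in $[0,1]$ and does not distinguish between ranks greater than $k$, but is otherwise arbitrary, its two expectations differ by at most $\varepsilon k^2$.*

*Proof.* Take $\tau=\min\{s,T_k,T'_k\}$ in (2). If exactly one of $T_k,T'_k$ is at most $s$, then $N_k(\tau)\ge1$. Also $X'_k(\tau)\le\mathbf 1_{T'_k\le s}$. This proves the claim about $\mathbb P(T_k\le s)$. Taking $\tau=s$ proves the claim about $X_k(s)$.

Put $F(n+1)=0$ and $\delta_k=F(k)-F(k+1)\ge0$. The best value is $\sum_k\delta_k\mathbf 1_{T_k\le s}$, and the mean value is $\sum_k\delta_kX_k(s)/s$. For $t=n$, summing the errors $\varepsilon s/n$ over $s<n$ gives $|\mathbb E T_1-(n+1)/2|\le\varepsilon(n-1)/2$. This completes part 1.

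For part 2,

$$\mathbb E\sum_{j\le s}|F(Y_j)-F(Y'_j)|=\sum_k\delta_k\,\mathbb E N_k(s)\le\varepsilon s\bar F.$$

For part 3, the measure agrees on the paired runs unless $N_l(s)>0$ for some $l\le k$. That event has probability at most $\sum_{l\le k}\varepsilon l\le\varepsilon k^2$. □

Skipping repeated visits can only shorten $T_k$. The upper bounds on success probability and best value therefore also apply to algorithms that revisit points.

## 4 Free Lunches on Smaller Ensembles

The converse needs only one performance measure, the time to the optimum. A short argument already shows that exponential size is necessary.

**Theorem (Halving).** *On any ensemble of size $K$, some deterministic algorithm always reaches the optimum within $\lfloor\log_2K\rfloor+1$ steps.*

*Proof.* Suppose the optimum has not been found, and consider the members consistent with the observations. A given rank can be assigned by a strict majority of them to at most one point. There are only $n-1$ non-optimal ranks, so at some point none of these has a strict majority. That point is unvisited. Evaluating it either finds the optimum or eliminates at least half of the consistent members. □

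To obtain the dependence on $\varepsilon$, we exploit a weaker clue. A point becomes more likely to be optimal when its other plausible ranks have been seen elsewhere.

**Theorem (Small ensembles have free lunches).** *Suppose every algorithm has $\mathbb E T_1\ge(1-\varepsilon)(n+1)/2$ on an ensemble of size $K$ and entropy $H(\pi)$. Then*

$$\log K\ge H(\pi)\ge n\big(\log\min\{n,\varepsilon^{-2}\}-15\big).$$

*Proof.* Put $\gamma=\max\{\varepsilon,n^{-1/2}\}$ and $x^*=\pi^{-1}(1)$. Let $z_1,\dots,z_{n-1}$ be a uniformly random ordering of the other points. Define

$$\mathcal H_j=(z_l,\pi(z_l))_{l\le j},\qquad h_j=H\big(\pi(z_{j+1})\mid\mathcal H_j,z_{j+1}\big).$$

Then

$$h_j=H\big(\pi(z_{j+1})\mid\mathcal H_j,z_{j+1},x^*\big)+I\big(\pi(z_{j+1});x^*\mid\mathcal H_j,z_{j+1}\big).$$

Given $x^*$, the ordering is independent of $\pi$. By the chain rule, the first terms sum to $H(\pi\mid x^*)$ and the second terms sum to at most $H(x^*)$. Thus

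$$\sum_{j=0}^{n-2}h_j\le H(\pi).\tag{10}$$

Fix $j$, and put $u=n-j\ge2$. Given $\mathcal H_j$, make a list for each unvisited point $x$. It contains the $u-1$ unseen ranks $v\ne1$, in decreasing order of $\mathbb P(\pi(x)=v\mid\mathcal H_j,z_{j+1}=x)$. Ties and null events are resolved in any fixed way. Let $R$ be the position of $\pi(z_{j+1})$ in the list of $z_{j+1}$. The entry in position $r$ has probability at most $1/r$, so $h_j\ge\mathbb E\log R$.

Fix an odd $\ell\le u-1$, and let $V_x$ consist of the first $\ell$ entries of the list of $x$. Consider the following algorithm, which runs until it finds the optimum.

1. Take $j$ steps of random enumeration, and form the lists.
2. Assign each unvisited point to a first or second batch by an independent fair coin. Visit the first batch in random order.
3. Flag each $x$ in the second batch for which more than half of $V_x$ has now been seen.
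4. Visit the flagged points and then the others, each group in random order.

Without the flags this is random enumeration. The second stage is reached with probability $u/n$, independently of $\pi$. On that event, $\pi$ and the history have the joint law of $(\pi,\mathcal H_j)$.

Fix these, and fix an unvisited $x\ne x^*$. With probability $1/4$, both $x$ and $x^*$ are in the second batch. Condition on this. Each remaining rank other than $1$ and $\pi(x)$ is then seen in the first batch independently with probability $1/2$. So the probabilities that $x$ and $x^*$ are flagged are respectively

$$\tfrac12-\beta\mathbf 1_{\pi(x)\in V_x}\quad\text{and}\quad\tfrac12-\beta\mathbf 1_{\pi(x)\in V_{x^*}},\qquad\text{where }\beta=2^{-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{8\ell}}.$$

The probability that $x$ precedes $x^*$ is therefore

$$\tfrac12-\tfrac\beta2\big(\mathbf 1_{\pi(x)\in V_x}-\mathbf 1_{\pi(x)\in V_{x^*}}\big).$$

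Exactly $\ell$ points $x$ have $\pi(x)\in V_{x^*}$. Summing over $x$ and averaging, the expected saving over random enumeration is

$$\frac un\cdot\frac\beta8\big((u-1)\,\mathbb P(R\le\ell)-\ell\big).$$

By hypothesis this is at most $\varepsilon n$. Using $u-1\ge u/2$ and $\ell\le n$, we obtain

$$\mathbb P(R\le\ell)\le\frac{2\ell}u+46\,\varepsilon\sqrt\ell\,(n/u)^2\le48\,\gamma\sqrt\ell\,(n/u)^2.$$

For $\ell\ge u$ the last expression exceeds 1, so it bounds $\mathbb P(R\le\ell)$ for all odd $\ell$.

For every real $y\ge1$ there is an odd integer between $\lfloor y\rfloor$ and $2y$. Hence $\mathbb P(R\le y)\le\theta\sqrt y$ for all $y>0$, where $\theta=68\gamma(n/u)^2$. So $\theta\sqrt R$ stochastically dominates a uniform variable on $(0,1)$, whose logarithm has mean $-1$. It follows that

$$h_j\ge\mathbb E\log R\ge\log\gamma^{-2}-2-2\log68-4\log(n/u).$$

The right side is negative at $u=1$, so in (10) we may sum it over all $1\le u\le n$. The result follows from $\sum_u\log(n/u)\le n$ and $6+2\log68<15$. □

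Together with section 3, this proves (1). It also determines how much an algorithm can gain merely from knowing that the representation is one of $K$ possibilities.

**Corollary (The size of the free lunch).** *Let $T^*(n,K)$ be the maximum, over ensembles of size at most $K$, of the least achievable $\mathbb E T_1$. Then $T^*(n,K)=\Theta(\log K)$ for $2\le K\le2^n$. For $2\le\lambda<e^{-15}n$,*

$$\Big(1-\frac C{\sqrt\lambda}\Big)\frac{n+1}2\le T^*(n,\lambda^n)\le\Big(1-\frac c{\sqrt\lambda}\Big)\frac{n+1}2.$$

*Proof.* In the first statement, the upper bound is halving. For the lower bound, apply the construction with $\varepsilon=\frac12$ to the best $\lfloor(\log_2K)/35\rfloor$ ranks and leave the rest fixed. If that number is zero, use $T_1\ge1$.

In the second statement, the upper bound is the preceding theorem with $\varepsilon=e^{-8}/\sqrt\lambda$. The lower bound is the construction with $\varepsilon=(2^{33}/\lambda)^{1/2}$. If this exceeds $\frac12$, the bound is trivial with $C=2^{18}$. □

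The theorems of section 3 admit an error and do not cover every performance measure. Both concessions are necessary.

First, suppose no algorithm has $\mathbb E T_1<(n+1)/2$. Enumerate at random until two points remain, and then try the likelier optimum first. This saves time unless exchanging ranks $1$ and $r$ preserves the probability of every permutation, for every $r$. These exchanges generate all permutations, so the ensemble must be uniform on all $n!$ of them.

Secondly, a fixed enumeration produces only $K$ search sequences. The indicator of this set is a performance measure on which it scores 1, while random enumeration scores $K/n!$.

## 5 Searches with a Limited Budget

Exact fairness for $t$ steps requires at least $n(n-1)\cdots(n-t+1)$ representations. With a fixed relative error, each step costs only a constant factor.

**Theorem (Limited budgets).** *For $0<\varepsilon\le\frac12$ and $1\le t\le n$,*

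$$K(n,t,\varepsilon)\le(n/\varepsilon)^C(C/\varepsilon^2)^t.$$

*If also $n\ge8$ and $\varepsilon\ge1/n$, then*

$$\log K(n,t,\varepsilon)=\Theta\big(t\log(1/\varepsilon)+\log n\big).$$

*Proof. Upper bound.* Take the $(\varepsilon/2)$-fair ensemble $\Pi_d$ of section 3, and put $\alpha=\varepsilon/(4n^2)$. We show that few rank sequences are likely, and then sample from $\Pi_d$.

Fix a deterministic algorithm. Since $D(D-1)\cdots(D-l+1)\ge(D/e)^l$, the probability of any record of draws is at most the product of a factor $e/D$ for each draw, where $D$ is the initial size of its deck. In each deck, the proportion of cards that lead to the next level is at most $1/8+3/d\le1/7$. Summing over records one draw at a time, the probability that the first $t$ ranks have levels $i_1,\dots,i_t$ is at most $e^t(e/7)^{i_1+\dots+i_t}$. Hence

$$\mathbb E\,2^{i_1+\dots+i_t}\le\Big(\frac e{1-2e/7}\Big)^t\le13^t.$$

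Call a rank sequence *typical* if its levels sum to at most $\Lambda=\lceil\log_2(2\cdot13^t/\alpha)\rceil$. The other sequences have total probability at most $\alpha/2$. There are at most $2^{\Lambda+t}$ typical sequences of levels, and a point has at most $2^{11}d_i$ possible ranks of level $i$. So the algorithm can produce at most $W=(2^{12}d)^t2^{9\Lambda}$ typical sequences.

Put $\lambda=2t\log n+1$, and draw $K=\lceil8\lambda W/\alpha^2\rceil$ independent members of $\Pi_d$. There are at most $n^{2t}$ events that prescribe the ranks of $t$ points. By Chernoff's bound, an event of probability $p$ has sample frequency below $p-\sqrt{2p\lambda/K}$ with probability at most $e^{-\lambda}$. Some sample therefore avoids all these shortfalls.

For that sample and any deterministic algorithm, Cauchy–Schwarz bounds the total shortfall on typical sequences by $\sqrt{2\lambda W/K}\le\alpha/2$. So the law of the first $t$ ranks is within total variation distance $\alpha$ of its law under $\Pi_d$.

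We can thus transfer the coupling to the sample, changing $Y$ with probability at most $\alpha$ and leaving $Y'$ alone. For every stopping rule, the new coupling satisfies

$$\mathbb E N_k(\tau)\le\tfrac\varepsilon2\,\mathbb E X'_k(\tau)+2\alpha n\le\varepsilon\,\mathbb E X'_k(\tau),$$

since $\mathbb E X'_k(\tau)\ge\mathbb P(Y'_1\le k)\ge1/n$. The sample size $K$ has the stated form.

*Lower bound.* Let an ensemble of size $K$ be $\varepsilon$-fair for $t$ steps, with $n\ge8$ and $\varepsilon\ge1/n$. Then every algorithm has

$$\mathbb P(T_1\le s)\le(1+\varepsilon)s/n\qquad(s\le t).\tag{11}$$

Some point is optimal with probability at least $1/K$, so $K\ge2n/3$. This settles $t=1$.

For $t\ge2$, let $s$ be the largest even integer not exceeding $\min\{t,n/4\}$, so that $s\ge t/8$. Halving and (11) give $K\ge2^s$. It now suffices to prove $K\ge(12\varepsilon)^{-s/4}$.

Use $s/2$ rounds of two steps, stopping if the optimum is found. At the start of round $i\ge0$ there are $u=n-2i$ unvisited points. Let $Q_{xv}$ be the conditional probability that $\pi(x)=v$. This matrix is doubly stochastic on the unvisited points and unseen ranks. Evaluate a uniformly random unvisited point $z$, obtaining $v$. If $v\ne1$, choose the second point so that each unvisited $x$ has probability at least

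$$\frac{Q_{xv}+Q_{x1}}2+\frac{Q_{zv}}{2(u-1)}.$$

These numbers sum to at most 1.

Let $\rho_i$ be the mean of $Q_{zv}$, given that this second step is reached. Given the earlier history, the event $v\ne1$ is independent of $\pi$. Given also $\pi$ and this event, $v$ is uniform on the unseen ranks other than 1. So $Q_{x^*v}$ has mean $(1-Q_{x^*1})/(u-1)$. Averaged over $\pi$, the entry $Q_{x^*1}$ has mean $\sum_xQ_{x1}^2\ge1/u$. The second step therefore succeeds with probability at least

$$\frac{1-1/u+\rho_i/2}{u-1}.$$

Since $u-2\ge3n/4$, the conditional probability that the round fails is at most

$$\frac{u-2}u\Big(1-\frac{\rho_i/2-1/u}{u-2}\Big)\le\frac{u-2}u\exp\Big(-\frac{\rho_i}{2n}+\frac2{n^2}\Big).$$

Let $\bar\rho$ be the average of the $\rho_i$. Multiplying over the rounds and comparing with (11),

$$\Big(1-\frac sn\Big)e^{-2\varepsilon s/n}\le\mathbb P(T_1>s)\le\Big(1-\frac sn\Big)\exp\Big(-\frac{s\bar\rho}{4n}+\frac s{n^2}\Big).$$

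Thus $\bar\rho\le8\varepsilon+4/n\le12\varepsilon$.

Given the algorithm's seed, the observed ranks have entropy at most $\log K$. By (11), each second step is reached with probability at least $\frac12$. In the chain rule, keep only the contributions $\log(1/Q_{zv})$ of unsuccessful first steps. Two applications of Jensen's inequality give

$$\log K\ge\frac12\sum_i\log\frac1{\rho_i}\ge\frac s4\log\frac1{12\varepsilon}.\qquad\square$$

## 6 Outlook

Closure under permutation marks the boundary of exact equality between algorithms, but near equality extends far beyond it. In the layered ensemble, about seven-eighths of the points take a rank from a known list whose length does not grow with $n$. Even so, no algorithm can behave very differently from random enumeration. Showing that a problem class is not closed under permutation, or even that it has bounded entropy per point, does not establish that useful search is possible.

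Several questions remain.

- The constants in (1) are far apart. Does $\varepsilon^2K(n,n,\varepsilon)^{1/n}$ converge as $n\to\infty$ and then $\varepsilon\to0$?
- The ensembles for limited budgets were obtained by sampling. Can they be made explicit, and what is the exact exponent of $1/\varepsilon$ when $t$ is much smaller than $n$?
- The layered ensemble is built from the ranking of the given objective function. Do efficiently computable families of representations come close to it?
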